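# Momentum, then prox: optimal last-iterate rates from the relaxed parameter condition of the primal–dual hybrid gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the primal term is $\frac\gamma2\|x-b\|^2$, the primal–dual hybrid gradient (PDHG) method under the "optimal" parameter condition of Zhang, Kong, Liu and Shen coincides with a common rule in machine learning: take a Nesterov step from a buffer of past gradients, then apply a projection or proximal map. We analyse this rule for any convex $f$ with $L$-Lipschitz gradient on a Euclidean space, assuming that a solution exists.

For minimizing $f+h$, with $h$ closed and convex, suitable momentum gives the last iterate the $O(1/k^2)$ bound of FISTA, and an accelerated linear rate if $f$ is strongly convex. A step tuned to the horizon gives the optimal stochastic rate. The rule also allows $\partial h$ to be replaced by any maximal monotone operator. With constant momentum $\beta$ and resolvent step $\sigma$, it converges on all such inclusions if and only if
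$$\sigma L<\frac{2(1+\beta)}{(1-\beta)(1+2\beta)}.$$
With an anchor and a horizon $N$ fixed in advance, the last residual is $O(L/N^2)$. For bilinear saddle-point problems with a smooth term, this gives a single-loop PDHG method with the optimal KKT residual $O(L/N^2+\|A\|/N)$.

*2020 Mathematics Subject Classification.* 90C25, 65K15, 47H05.

*Key words and phrases.* Primal–dual hybrid gradient method, Nesterov momentum, forward–backward splitting, parameter condition, last iterate.

## 1. Introduction

Our starting point is the saddle-point problem
$$\min_x\max_y\ g(x)+\langle y,Ax\rangle-h(y),\tag{1.1}$$
where $g$ and $h$ are proper, closed and convex, and $g$ is $\gamma$-strongly convex. The PDHG family is
$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{\tau g}(x_k-\tau A^Ty_k),\\ y_{k+1}&=\operatorname{prox}_{\sigma h}\big(y_k+\sigma A(x_{k+1}+\alpha(x_{k+1}-x_k))\big).\end{aligned}\tag{1.2}$$
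It contains the methods of Zhu and Chan [36] ($\alpha=0$) and of Chambolle and Pock [9] ($\alpha=1$). Intermediate values of $\alpha$ are treated without strong convexity in [5, 32].

Zhang, Kong, Liu and Shen [34] used $\gamma$ to enlarge the admissible steps. Optimizing their condition over $\alpha$ gives
$$\alpha=\frac1{1+\gamma\tau},\qquad \tau\sigma\|A\|^2\le1+\gamma\tau.\tag{1.3}$$
They proved convergence without a rate, and reported that this choice outperforms FISTA on LASSO and total variation (TV) denoising. This raises two questions. Why does (1.3) behave like an accelerated method, and how far does the mechanism extend?

In both experiments the strongly convex term is a squared distance. We show in Proposition 2.1 that (1.2)–(1.3) is then a special case of a method for the inclusion
$$0\in\nabla f(y)+By,\tag{1.4}$$
where $f$ is smooth and convex and $B$ is maximal monotone. With $d_k=\nabla f(y_k)$, a step $s>0$ and weights $t_k\ge1$, the method reads
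$$\begin{aligned}y_k&=(I+st_kB)^{-1}\big(y_{k-1}-s\,d_{k-1}-s(t_k-1)m_{k-1}\big),\\ t_km_k&=(t_k-1)m_{k-1}+d_k.\end{aligned}\tag{1.5}$$
We call (1.5) the *buffer method*. If $t_k=1/(1-\beta)$ and $B$ is a normal cone, then with $\mathrm{buf}=t_km_k$ it becomes
$$\mathrm{buf}\leftarrow\beta\,\mathrm{buf}+\nabla f(y),\qquad y\leftarrow\operatorname{Proj}\big(y-s(\nabla f(y)+\beta\,\mathrm{buf})\big).$$
This is the form of Nesterov momentum used in deep learning libraries [7], followed by a projection that leaves the buffer untouched.

For $B=0$, (1.5) is Nesterov's method [26]. For $B\ne0$ it differs from the standard accelerated proximal methods. FISTA [6] extrapolates the iterates. The method of Auslender and Teboulle [4] averages them, and has its own primal–dual interpretation [20]. The scheme of Chen and Luo [11] evaluates gradients at proximal points, as (1.5) does, but feeds the subgradient back into the momentum.

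The analyses we know of a pure gradient buffer followed by a proximal step give non-accelerated rates [1, 16]. The inertial method of [3] comes from closely related continuous dynamics and was shown to converge. For quadratic $f$, the theory of PDHG gives $O(1/k^2)$ bounds for averaged iterates [10].

For a general monotone $B$, rotation limits the use of momentum. Extrapolating the iterates requires small inertia or under-relaxation [2, 24]. Halpern's iteration gives a residual $O(L/N)$ [23], which is optimal if the forward–backward map is treated as a black box [27].

For saddle-point problems and variational inequalities with a smooth term, averaging schemes attain $O(L/N^2+\|A\|/N)$ for a gap function [12, 13]. See [31] for last-iterate objective bounds by smoothing, and [15, 29] for recent accelerated splittings. Gap bounds can be converted into residual bounds by regularization and restarts. We know of no earlier single-loop method with the residual bound in item 3 below.

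Our contributions hold for convex $f$ with globally $L$-Lipschitz gradient, whenever (1.4) has a solution.

1. **The buffer method is an optimal composite method** (Theorems 4.2 and 4.3). For $B=\partial h$ and growing momentum, its last iterate satisfies the FISTA bound with the same constant, and the iterates converge. A constant momentum gives the accelerated linear rate for strongly convex $f$. With unbiased gradients of bounded variance and a step tuned to the horizon, the last iterate has the optimal rate. Its subgradient also converges to the optimal one in mean square.
2. **It removes the step-size barrier of forward–backward splitting** (Theorem 4.5). We determine the exact convergence region for constant parameters and arbitrary maximal monotone $B$. Every resolvent step is admissible once $\beta$ is close enough to $1$.
3. **An anchored version has the optimal residual** (Theorem 4.7). For a horizon fixed in advance, the last residual is $O(L/N^2)$ for every maximal monotone $B$. With the PDHG preconditioner, the KKT residual is $O(L/N^2+\|A\|/N)$.

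Several devices are borrowed. Convergence of the iterates follows the two-minimizer argument of [8, 17]. The anchor is Halpern's. Finishing with a phase of decreasing momentum comes from the literature on making gradients small [18, 21], and an unconstrained buffer form of that phase appears in [35]. The new point is that the buffer makes $B$ enter the momentum recursion through an extrapolated combination of two of its values. That combination is controlled by the Fenchel–Young inequality or by monotonicity alone.

Section 2 fixes notation and proves the link with PDHG. Section 3 gives the parameter conditions, and Section 4 analyses them. Section 5 returns to the applications, and Section 6 concludes. The Appendix contains counterexamples for simpler variants.

## 2. Preliminaries

All spaces are Euclidean. We write $\Delta a_k=a_k-a_{k-1}$, $\langle a,b\rangle_W=\langle a,Wb\rangle$ and $\|a\|_W^2=\langle a,a\rangle_W$. A star on a function denotes its Fenchel conjugate.

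Let $f$ be $\mu$-strongly convex, $\mu\ge0$, with $L$-Lipschitz gradient, and let $0<s\le1/L$. Then $I-s\nabla f$ is nonexpansive. The interpolation inequality of [30] implies, with $\delta=\nabla f(u)-\nabla f(y)$,
$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\frac s2\|\delta\|^2+\frac\mu2\|u-y-s\delta\|^2.\tag{2.1}$$
Testing the supremum that defines $f^*(m)$ at $y+(m-\nabla f(y))/L$ gives
$$f(y)+f^*(m)-\langle m,y\rangle\ge\frac1{2L}\|m-\nabla f(y)\|^2.\tag{2.2}$$
We also use the identity
$$\|z\|^2-\|w\|^2=2\langle z-w,u\rangle+\|z-u\|^2-\|w-u\|^2.\tag{2.3}$$

Let $v_k\in By_k$ be the element produced by the resolvent in (1.5), and put
$$q_k=y_k-sd_k,\qquad r_k=m_k+v_k.$$
The two lines of (1.5) give
$$q_k-q_{k-1}=-st_kr_k\qquad(k\ge1).\tag{2.4}$$

**Normalization.** Let $y^*$ solve (1.4). Subtract $\nabla f(y^*)$ from $\nabla f$, $d_k$ and $m_k$, and add it to $B$. This does not change the iterates $y_k$. After a translation we may therefore assume
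$$y^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad0\in B0.\tag{2.5}$$
Then $f\ge\|\nabla f\|^2/(2L)$ and $\langle v_k,y_k\rangle\ge0$. If $B=\partial h$, we also take $h(0)=0$, so that $h\ge0$ and $h^*\ge0$.

**Proposition 2.1.** *Let $g(x)=\frac\gamma2\|x-b\|^2$, $f(y)=\frac1{2\gamma}\|A^Ty-\gamma b\|^2$ and $B=\partial h$. Run (1.2) with*
$$\gamma\tau_k=\frac1{t_k-1},\qquad\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad\sigma_k=st_{k+1},$$
*where $\tau_k=\infty$ if $t_k=1$. Then $y_k$ and $m_k=-Ax_{k+1}$ satisfy (1.5). For constant $t_k>1$ and $L=\|A\|^2/\gamma$,*
$$\alpha=\frac1{1+\gamma\tau},\qquad sL=\frac{\tau\sigma\|A\|^2}{1+\gamma\tau}.$$

*Proof.* The primal step reads $t_kx_{k+1}=(t_k-1)x_k+b-A^Ty_k/\gamma$. Applying $-A$ gives the recursion for $m_k$, and hence $(t_k-1)\Delta m_k=d_k-m_k$. Therefore
$$\sigma_k(m_k+\alpha_k\Delta m_k)=sd_k+s(t_{k+1}-1)m_k,$$
which identifies the dual step with the first line of (1.5). The last two formulas follow by substitution. ∎

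For quadratic $g$, condition (1.3) thus says that the extrapolation parameter equals the momentum and that the learning rate is at most $1/L$.

## 3. Parameter conditions

**Assumption.** The function $f$ is convex with $L$-Lipschitz gradient, $L>0$. The operator $B$ is maximal monotone, and (1.4) has a solution $y^*$. We put $R=\|y_0-y^*\|$. The initial vectors $y_0$ and $m_0$ are arbitrary.

- **Growing momentum.**
$$t_k=\max\Big\{1,\frac{k+2}4\Big\},\qquad sL\le1.\tag{3.1}$$

- **Constant momentum $\beta\in[0,1)$.**
$$t_k=\frac1{1-\beta},\qquad sL<\frac{2(1+\beta)}{1+2\beta}.\tag{3.2}$$

- **Rising and falling momentum.** Fix an integer $n\ge1$ and a symmetric matrix $P\succeq0$. Put
$$W_k=\frac{3L}{t_k}I+P,\qquad\Omega(t)=\frac{3L}{t^2}+\frac{\|P\|}t.$$
Keep the buffer update in (1.5), and determine $y_k$ and $v_k\in By_k$ from
$$v_k+\frac{d_{k-1}+(t_k-1)m_{k-1}}{t_k}+W_k(y_k-\bar y_{k-1})=0.\tag{3.3}$$
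For $1\le k\le n$, take
$$t_k=\frac{k+1}2,\qquad\bar y_{k-1}=y_{k-1}+\frac{y_0-y_{k-1}}{t_k}.\tag{3.4}$$
Then set $t_{n+1}=t_n$. For $k>n$, as long as $t_k\ge2$, perform step $k$ with $\bar y_{k-1}=y_{k-1}$ and define $t_{k+1}$ by
$$(1-1/t_k)\,\Omega(t_{k+1})=\Omega(t_k).\tag{3.5}$$
Let $N$ be the last step performed.

**Remarks.**

- Under (3.1), the momentum applied to the unnormalized buffer $t_km_k$ is $(t_k-1)/t_{k-1}=(k-2)/(k+1)$ for $k\ge2$. This is the usual Nesterov schedule.
- The resolvent step is $\sigma=st_k$, which exceeds the learning rate whenever there is momentum. The distinction is invisible for a projection but matters for a regularizer. For $\beta=0$, (3.2) is the classical condition $\sigma L<2$.
- For $P=0$, (3.3) is (1.5) with $s=1/(3L)$ and $y_{k-1}$ replaced by $\bar y_{k-1}$. The normalization (2.5) applies to (3.3) as well.
- The function $\Omega$ is decreasing, and for $t\ge2$,
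$$\Omega(t-\tfrac12)\le\frac t{t-1}\,\Omega(t)\le\Omega(t-1).$$
So (3.5) gives $t_k-1\le t_{k+1}\le t_k-\frac12$. Consequently $n\le N\le2n$ and $1\le t_{N+1}<2$.

## 4. Theoretical analysis

The lemmas and proofs below use the normalization (2.5).

### 4.1. Composite minimization

Let $B=\partial h$ with $h$ proper, closed and convex. Put $F=f+h$, $F_k=F(y_k)$ and $H_k=h^*(v_k)$.

We also allow *noisy gradients* $d_k=\nabla f(y_k)+\xi_k$. Here $\xi_k$ has conditional mean zero given $\xi_0,\dots,\xi_{k-1}$, and $\mathbb E\|\xi_k\|^2\le\nu^2$. The same sample $d_k$ is used in both lines of (1.5). The iterates are square integrable because the resolvent and $\nabla f$ are Lipschitz. Since $h(y_k)+H_k=\langle v_k,y_k\rangle$, the expectations below are finite.

**Lemma 4.1.** *Let $\theta\ge1$ and $k\ge2$, or let $k=t_1=\theta=1$, in which case terms with coefficient zero are omitted. Put*
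$$z=\theta q_k-(\theta-1)q_{k-1},\qquad w=q_{k-1}-s\theta(t_k-1)r_{k-1}.$$
*If the gradients are exact, $sL\le1$, and $f$ is $\mu$-strongly convex with $\mu\ge0$, then*
$$\theta^2F_k+\theta t_kH_k+\frac{\|z\|^2}{2s}+\frac{\mu\theta}2\|q_k\|^2\le\theta(\theta-1)F_{k-1}+\theta(t_k-1)H_{k-1}+\frac{\|w\|^2}{2s}.\tag{4.1}$$
*For noisy gradients and $sL\le\frac12$, (4.1) holds in expectation with $\mu=0$ after adding $\frac32s\theta^2\nu^2$ to its right side.*

*Proof.* Write $t=t_k$ and
$$\hat y=\theta y_k-(\theta-1)y_{k-1},\qquad\hat d=\theta d_k-(\theta-1)d_{k-1},\qquad\hat v=tv_k-(t-1)v_{k-1}.$$
Then $z=\hat y-s\hat d$. By (2.4) and the buffer update, $z-w=-s\theta(d_k+\hat v)$. Identity (2.3) with $u=\hat y$ gives
$$\frac{\|z\|^2-\|w\|^2}{2s}\le-\theta\langle d_k+\hat v,\hat y\rangle+\frac s2\|\hat d\|^2.\tag{4.2}$$

Expand $\langle\hat v,\hat y\rangle$ into four inner products. The Fenchel–Young inequality holds with equality for the two with equal indices. The other two have nonpositive coefficients. Hence
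$$\langle\hat v,\hat y\rangle\ge\theta h(y_k)-(\theta-1)h(y_{k-1})+tH_k-(t-1)H_{k-1}.\tag{4.3}$$

Let $\hat g=\theta\nabla f(y_k)-(\theta-1)\nabla f(y_{k-1})$. Apply (2.1) at $y=y_k$, once with $u=0$ and weight $1$, and once with $u=y_{k-1}$ and weight $\theta-1$. Since $\|a+(\theta-1)b\|^2\le\theta(\|a\|^2+(\theta-1)\|b\|^2)$, we get
$$\langle\nabla f(y_k),\hat y\rangle\ge\theta f(y_k)-(\theta-1)f(y_{k-1})+\frac s{2\theta}\|\hat g\|^2+\frac\mu2\|y_k-s\nabla f(y_k)\|^2.\tag{4.4}$$
For exact gradients $\hat d=\hat g$, and (4.2)–(4.4) give (4.1).

For noisy gradients, use (4.4) with $\mu=0$ and $2s$ in place of $s$. We have $\mathbb E\langle\xi_k,\hat y\rangle=0$ and
$$\mathbb E\|\hat d\|^2=\mathbb E\|\hat g-(\theta-1)\xi_{k-1}\|^2+\theta^2\,\mathbb E\|\xi_k\|^2\le2\,\mathbb E\|\hat g\|^2+3\theta^2\nu^2.$$
This proves the second claim. ∎

**Theorem 4.2.** *Let $B=\partial h$ and let the gradients be exact.*

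*(a) Under (3.1),*
$$F(y_k)-\min F\le\frac{2R^2}{s(k+1)^2}\qquad(k\ge1),$$
*and $y_k$ converges to a minimizer of $F$.*

*(b) Let $f$ be $\mu$-strongly convex with $\mu>0$, and let $sL\le1$. Take $t_k=t=1/(1-\beta)$ with $\beta=\frac{1-\sqrt{s\mu}}{1+\sqrt{s\mu}}$. Then, with $D=R+st\|m_0-\nabla f(y^*)\|$,*
$$F(y_k)-\min F\le\frac{3D^2}s\,(1+\sqrt{s\mu})^{1-k}\qquad(k\ge1).$$

*Proof.* (a) Let $\theta_k=(k+1)/2$, and let $z_k$ be the vector $z$ of Lemma 4.1 for $\theta=\theta_k$. For $k\ge2$,
$$\theta_k(t_k-1)=(\theta_{k-1}-1)t_{k-1},\qquad\theta_k(\theta_k-1)\le\theta_{k-1}^2.$$
The first relation and (2.4) show that $w=z_{k-1}$. Define
$$E_k=\theta_k^2F_k+\theta_kt_kH_k+\frac{\|z_k\|^2}{2s}.$$
Lemma 4.1 gives
$$E_1\le\frac{\|q_0\|^2}{2s}\le\frac{R^2}{2s},\qquad E_k\le E_{k-1}-t_{k-1}H_{k-1}.\tag{4.5}$$
This proves the rate.

Next, $q_k=(1-1/\theta_k)q_{k-1}+z_k/\theta_k$, so
$$q_k=\sum_{j=1}^k\frac{2j}{k(k+1)}\,z_j.\tag{4.6}$$
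Thus $q_k$ is bounded. Also $y_k-q_k=sd_k\to0$, because $\|d_k\|^2\le2LF_k$. So $y_k$ is bounded and its cluster points minimize $F$.

Normalize at one cluster point and let $u$ be another. Then $f(u)=h(u)=0$ and $\nabla f(u)=0$. Normalizing at $u$ instead would replace $H_k$ by $H_k-\langle v_k,u\rangle$ and $z_k$ by $z_k-u$. In both versions, (4.5) shows that $E_k$ converges and that $\sum t_kH_k<\infty$. Subtracting the two versions shows that
$$c_k=\langle z_k+s\theta_kt_kv_k,u\rangle\ \text{ converges},\qquad\sum_kt_k|\langle v_k,u\rangle|<\infty.$$
By (4.6),
$$\langle q_k,u\rangle=\sum_{j\le k}\frac{2j}{k(k+1)}c_j-s\sum_{j\le k}\frac{j(j+1)}{k(k+1)}t_j\langle v_j,u\rangle.$$
The first sum converges, and the second tends to zero by dominated convergence. Hence $\langle y_k,u\rangle$ converges. Both $0$ and $\|u\|^2$ are cluster values of this sequence, so $u=0$.

(b) Take $\theta=1/\sqrt{s\mu}$ at every step, so that $t=(\theta+1)/2\le\theta$, and write $z_k$ for the corresponding $z$. For $k\ge2$, (2.4) gives $w=(\theta z_{k-1}+q_{k-1})/(\theta+1)$. Therefore
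$$\frac{\|w\|^2}{2s}\le\frac\theta{\theta+1}\Big(\frac{\|z_{k-1}\|^2}{2s}+\frac{\mu\theta}2\|q_{k-1}\|^2\Big).$$
Both $1-1/\theta$ and $1-1/t$ are at most $\theta/(\theta+1)$. So the left side of (4.1) contracts by this factor at each step.

It remains to bound that side at $k=1$. We have $\|y_1+stv_1\|\le D$ and $\langle v_1,y_1\rangle\ge0$. Hence $\|q_0\|$, $\|y_1\|$ and $\|q_1\|$ are at most $D$, and
$$h(y_1)+H_1=\langle v_1,y_1\rangle\le\frac{D^2}{4s},\qquad f(y_1)\le\frac{D^2}{2s},\qquad\|z_1\|\le(2\theta-1)D.$$
The left side of (4.1) at $k=1$ is therefore at most $(\frac14+\frac12+2)\theta^2D^2/s$. ∎

**Theorem 4.3.** *Let $B=\partial h$ and let the gradients be noisy. Assume (3.1) and $sL\le\frac12$, and put*
$$\varepsilon_k=\frac{2R^2}{s(k+1)^2}+s\nu^2(k+1).$$
*Then, for $k\ge2$,*
$$\mathbb EF(y_k)-\min F\le\varepsilon_k,\qquad\big(\mathbb E\|v_k+\nabla f(y^*)\|^2\big)^{1/2}\le\Big(2\sqrt L+\frac{16}{(k+2)\sqrt s}\Big)\sqrt{\varepsilon_k}.$$
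*In particular, if $R,\nu>0$, the choice $s=\min\{\frac1{2L},\frac R{\nu(N+1)^{3/2}}\}$ for a horizon $N$ gives*
$$\mathbb EF(y_N)-\min F\le\frac{4LR^2}{(N+1)^2}+\frac{3\nu R}{\sqrt{N+1}}.$$

*Proof.* Repeat the derivation of (4.5), using $\mathbb E\|q_0\|^2\le R^2+s^2\nu^2$. By induction, $\frac12+\frac32\sum_{j\le k}\theta_j^2\le(k+1)\theta_k^2$. Thus $\mathbb EE_k\le\theta_k^2\varepsilon_k$ for all $k\ge1$, which proves the bounds on $F$.

We now estimate $v_k=r_k-m_k$ in the root-mean-square norm $\|\cdot\|_{\mathrm{rms}}$. The sequence $\theta_k^2\varepsilon_k$ is nondecreasing, so $\|z_j\|_{\mathrm{rms}}\le\theta_k\sqrt{2s\varepsilon_k}$ for $j\le k$. Since $r_k=(q_{k-1}-z_k)/(s\theta_kt_k)$, formula (4.6) gives
$$\|r_k\|_{\mathrm{rms}}\le\frac{2\sqrt2}{t_k}\sqrt{\varepsilon_k/s}.$$

Unrolling the buffer gives $m_k=\sum_{j=2}^k\lambda_jd_j$, where $\sum\lambda_j=1$ and
$$\lambda_j=\frac{(j-1)j(j+1)}{t_k(k-1)k(k+1)}\le\frac1{t_k}\Big(\frac{j+1}{k+1}\Big)^3.$$
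The noise part of $m_k$ has second moment at most $\nu^2/t_k\le\varepsilon_k/(st_k^2)$. By Jensen's inequality, the gradient part has second moment at most
$$2L\sum_j\lambda_j\varepsilon_j\le\frac{2L\varepsilon_k}{t_k}\sum_{j=2}^k\frac{j+1}{k+1}\le4L\varepsilon_k.$$
Add the three norms and use $4(2\sqrt2+1)<16$. ∎

The last bound of Theorem 4.3 has the optimal order for smooth stochastic convex optimization [19].

### 4.2. Monotone inclusions with constant parameters

From now on the gradients are exact. Assume (3.2), put $\sigma=s/(1-\beta)$, and define
$$\ell=\frac{2(1+\beta)}{1+2\beta},\qquad\omega=\frac\beta{2(1+\beta)}\le\frac14,\qquad c=\frac\beta{2(1+2\beta)}\le\frac16.$$
We work with the sequences
$$e_k=sd_k,\qquad p_k=e_k+e_{k-1},\qquad\psi_k=sf(y_k)-\frac{\|e_k\|^2}{2\ell},$$
$$Y_k=y_k-\beta y_{k-1},\qquad Z_k=q_k-\beta q_{k-1},\qquad U_k=\sigma(v_k-\beta v_{k-1}).$$
Note that $\psi_k\ge\frac12(\frac1{sL}-\frac1\ell)\|e_k\|^2$, and the coefficient is positive by (3.2).

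**Lemma 4.4.** *Under (3.2), $\sum_k\psi_k<\infty$. Hence $\sum_k\|e_k\|^2<\infty$.*

*Proof.* For $k\ge2$, (2.4) gives $\Delta Z_k=-e_k-U_k$. Since $Y_k-Z_k=e_k-\beta e_{k-1}$, it follows that
$$Y_k-Z_{k-1}=-U_k-\beta e_{k-1},\qquad\Delta Y_k=-U_k-(1+\beta)e_{k-1}+\beta e_{k-2}.\tag{4.7}$$

Apply (2.1) at $y=y_k$ with parameter $s/\ell$, taking $u=0$ with weight $1-\beta$ and $u=y_{k-1}$ with weight $\beta$. This gives
$$\langle e_k,Y_k\rangle\ge\psi_k-\beta\psi_{k-1}+\frac1\ell\langle e_k,e_k-\beta e_{k-1}\rangle.$$
Now use (2.3) with $(z,w,u)=(Z_k,Z_{k-1},Y_k)$. Because $\frac1\ell-\frac12=\beta(1-\frac1\ell)=\omega$, we obtain
$$\tfrac12\|Z_k\|^2-\tfrac12\|Z_{k-1}\|^2+\psi_k-\beta\psi_{k-1}+\langle U_k,Y_k\rangle+C_k\le0,\tag{4.8}$$
where
$$C_k=\tfrac12\|U_k\|^2+\beta\langle U_k,e_{k-1}\rangle+\omega\langle e_k,p_k\rangle.$$

Let $a_k=\sigma\langle v_k,y_k\rangle\ge0$ and $b_k=\sigma\langle\Delta v_k,\Delta y_k\rangle\ge0$. Expanding gives
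$$\langle U_k,Y_k\rangle=(1-\beta)(a_k-\beta a_{k-1})+\beta b_k\tag{4.9}$$
and, for $k\ge3$,
$$\langle\Delta U_k,\Delta Y_k\rangle=(1+\beta)(b_k+\beta b_{k-1})-\beta\sigma\langle v_k-v_{k-2},y_k-y_{k-2}\rangle.$$
The last inner product is nonnegative, and $c(1+\beta)\le\beta/2$. So $T_k=(1-\beta)a_k+\frac\beta2b_k$ satisfies
$$\langle U_k,Y_k\rangle\ge T_k-T_{k-1}+c\langle\Delta U_k,\Delta Y_k\rangle,\qquad T_k\ge\max\{0,\tfrac12\langle U_k,Y_k\rangle\}.\tag{4.10}$$

Substitute (4.7) for $\Delta Y_k$ and compare coefficients, using $c(1+2\beta)=\beta/2$. The result is the identity
$$C_k+c\langle\Delta U_k,\Delta Y_k\rangle=M_k-M_{k-1}+Q_k,$$
where
$$M_k=\frac\omega2\big(\|e_k\|^2+\|p_k\|^2\big)+\frac{1-3c}2\|U_k\|^2+\frac\beta2\langle U_k,e_{k-1}\rangle,$$
$$Q_k=\frac{\|U_{k-1}+\frac\beta2p_{k-1}\|^2}{2(1+2\beta)}+\frac c2\|U_k+U_{k-1}+\beta p_{k-1}\|^2+\Big(\frac\omega2-\frac{\beta^2}8\Big)\|p_{k-1}\|^2.$$
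We have $Q_k\ge0$ because $\beta(1+\beta)\le2$. By (4.8) and (4.10), the quantity
$$S_k=\tfrac12\|Z_k\|^2+\beta\psi_k+T_k+M_k$$
satisfies $S_k\le S_{k-1}-(1-\beta)\psi_k$ for $k\ge3$.

It remains to show that $S_k\ge0$. By (4.10), $T_k\ge\omega\langle U_k,Y_k\rangle$. Moreover, $\omega Y_k+\frac\beta2e_{k-1}=\omega(Z_k+p_k)$. Therefore
$$\begin{aligned}S_k&\ge\tfrac12\|Z_k\|^2+\tfrac\omega2\|p_k\|^2+\tfrac14\|U_k\|^2+\omega\langle U_k,Z_k+p_k\rangle\\&\ge\Big(\frac14-\frac{\omega^2}2-\frac\omega2\Big)\|U_k\|^2\ge0.\end{aligned}$$
Summing the decrease inequality proves the lemma. ∎

**Theorem 4.5.** *Fix $L,s>0$ and $\beta\in[0,1)$, and let $t_k=1/(1-\beta)$. The following are equivalent.*

1. *For every problem satisfying the Assumption and every $(y_0,m_0)$, the iterates $y_k$ of (1.5) converge to a solution of (1.4).*
2. *$sL<2(1+\beta)/(1+2\beta)$.*

*Proof.* Assume (2). Insert (4.9) in (4.8), and use $\beta\langle U_k,e_{k-1}\rangle\ge-\frac14\|U_k\|^2-\|e_{k-1}\|^2$. With $V_k=\frac12\|Z_k\|^2+\beta(1-\beta)a_k\ge0$, we get
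$$V_k+(1-\beta)^2a_k+\tfrac14\|U_k\|^2\le V_{k-1}+\delta_k,$$
where $\delta_k=\psi_{k-1}+\|e_{k-1}\|^2+\|e_k\|\|p_k\|$ is summable by Lemma 4.4. Hence $V_k$ converges, $a_k\to0$ and $U_k\to0$.

Since $\beta<1$, it follows that $v_k\to0$. By (4.7), $\Delta Y_k\to0$, and so $\Delta y_k\to0$. Thus $Z_k-(1-\beta)y_k\to0$, and $\|y_k\|$ converges.

Undoing the normalization, $\|y_k-y^*\|$ converges for every solution $y^*$, and $\nabla f(y_k)+v_k\to0$. The graph of $B$ is closed, so any cluster point is a solution. Taking it as $y^*$ proves (1).

Conversely, suppose $sL\ge\ell$. On $\mathbb R$, take $B=0$ and $f(y)=\lambda y^2/2$ with $\lambda=\ell/s\le L$. Then
$$y_k=(-1)^k,\qquad m_k=\frac{1-\beta}{1+\beta}\,\lambda\,(-1)^k$$
satisfies (1.5) and does not converge. ∎

### 4.3. Optimal rates for monotone inclusions

We now consider (3.3). Put $\Sigma_k=W_k^{-1}$, keep $r_k=m_k+v_k$, and define
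$$\Gamma_k=f(y_k)+f^*(m_k)-\langle m_k,y_k\rangle\ge0.$$
Since $t_1=1$, each $m_k$ with $k\ge1$ is a convex combination of gradients. So $\Gamma_k$ is finite, and $\Gamma_1=0$. Equation (3.3) and the definition of $W_k$ give
$$y_k=\bar y_{k-1}+\Sigma_k(\Delta d_k/t_k-r_k),\qquad\Sigma_k\preceq\frac{t_k}{3L}I.\tag{4.11}$$
Within step $k$ we abbreviate $t=t_k$, $\beta=1-1/t_k$, $W=W_k$ and $\Sigma=\Sigma_k$.

**Lemma 4.6.** *For $1\le k\le n$,*
$$\Gamma_k+\langle r_k,y_k-y_0\rangle+\frac{t_k}2\|r_k\|_{\Sigma_k}^2\le0.\tag{4.12}$$
*For $n\le k\le N$, the following quantity is nonincreasing in $k$:*
$$K_k=\Omega(t_{k+1})\Big(\Gamma_k+\frac{t_{k+1}}2\|r_k\|_{\Sigma_{k+1}}^2\Big).$$

*Proof.* Let $k\ge2$. The function $m\mapsto f(y_k)+f^*(m)-\langle m,y_k\rangle$ is convex and vanishes at $d_k$. Hence
$$\Gamma_k\le\beta\big(\Gamma_{k-1}+f(y_k)-f(y_{k-1})-\langle m_{k-1},\Delta y_k\rangle\big).$$
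Now use (2.1), the relation $d_k-m_{k-1}=t\Delta m_k$, and $\langle\Delta v_k,\Delta y_k\rangle\ge0$. This gives the basic inequality
$$\Gamma_k\le\beta\Big(\Gamma_{k-1}+t\langle\Delta r_k,\Delta y_k\rangle-\frac{\|\Delta d_k\|^2}{2L}\Big).\tag{4.13}$$

*First phase.* For $k=1$, (4.11) shows that the left side of (4.12) equals $\frac12\|\Delta d_1\|_\Sigma^2-\frac12\|\Delta y_1\|_W^2$. This is nonpositive because $W\succeq3LI$.

For $2\le k\le n$, put $G_k=\Gamma_k+\langle r_k,y_k-y_0\rangle$ and $\hat r=tr_k-(t-1)r_{k-1}$. Substitute (4.11) into (4.13) and into $\langle r_k,y_k-y_0\rangle$. The terms containing $y_{k-1}-y_0$ combine to give
$$G_k\le\beta G_{k-1}+\langle\hat r,\Delta d_k/t-r_k\rangle_\Sigma-\frac\beta{2L}\|\Delta d_k\|^2.$$
By Young's inequality, the middle term is at most
$$\frac{\|\Delta d_k\|_\Sigma^2}{2t}+\frac{\|\hat r\|_\Sigma^2}{2t}-\langle\hat r,r_k\rangle_\Sigma\le\frac{\|\Delta d_k\|^2}{6L}+\frac{(t-1)^2}{2t}\|r_{k-1}\|_\Sigma^2-\frac t2\|r_k\|_\Sigma^2.$$
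Since $\beta\ge\frac13$, we conclude that
$$G_k+\frac t2\|r_k\|_\Sigma^2\le\beta\Big(G_{k-1}+\frac{t-1}2\|r_{k-1}\|_\Sigma^2\Big).$$
Finally,
$$(t_k-1)\Sigma_k=t_k(t_k-1)(3LI+t_kP)^{-1}\preceq t_{k-1}^2(3LI+t_{k-1}P)^{-1}=t_{k-1}\Sigma_{k-1}.$$
Induction proves (4.12).

*Second phase.* For $n<k\le N$, (4.11) and Young's inequality give
$$t\langle\Delta r_k,\Delta y_k\rangle=\langle\Delta r_k,\Delta d_k-tr_k\rangle_\Sigma\le\frac t2\big(\|r_{k-1}\|_\Sigma^2-\|r_k\|_\Sigma^2\big)+\frac{\|\Delta d_k\|^2}{6L}.$$
So (4.13) yields
$$\Gamma_k+\frac{\beta t}2\|r_k\|_\Sigma^2\le\beta\Big(\Gamma_{k-1}+\frac t2\|r_{k-1}\|_\Sigma^2\Big).\tag{4.14}$$

We claim that $t_{k+1}\Sigma_{k+1}\preceq\beta t_k\Sigma_k$. For an eigenvalue $\lambda$ of $P$, put $\Omega_\lambda(t)=3L/t^2+\lambda/t$. The claim says that $\Omega_\lambda(t_{k+1})-\Omega_\lambda(t_k)/\beta\ge0$. This expression is affine in $\lambda$, with slope $1/t_{k+1}-1/(t_k-1)\le0$, and it vanishes at $\lambda=\|P\|$ by (3.5). The claim follows.

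Multiplying (4.14) by $\Omega(t_{k+1})$ now gives $K_k\le K_{k-1}$. ∎

**Theorem 4.7.** *Under the Assumption, run (3.3)–(3.5). For $1\le k\le n$ and every $u$,*
$$f(y_k)-f(u)+\langle v_k,y_k-u\rangle\le\Big(\frac{6L}{(k+1)^2}+\frac{\|P\|}{k+1}\Big)\|y_0-u\|^2.\tag{4.15}$$
*The method stops after $N\le2n$ steps, and $v_N\in By_N$ satisfies*
$$\|\nabla f(y_N)+v_N\|\le\Big(\frac{90L}{(n+1)^2}+\frac{15\|P\|}{n+1}\Big)R.\tag{4.16}$$

*Proof.* By the Fenchel–Young inequality and (4.12), the left side of (4.15) is at most
$$\Gamma_k+\langle r_k,y_k-u\rangle\le\frac1{2t}\big(\|y_0-u\|_W^2-\|y_0-u-t\Sigma r_k\|_W^2\big).\tag{4.17}$$
This proves (4.15).

We next bound $y_n$. Take $u=0$ in (4.17) and put $R_k=R\sqrt{t_k\Omega(t_k)}\ge\|y_0\|_{W_k}$. The left side of (4.17) is then at least $f(y_k)\ge\|d_k\|^2/(2L)$. Therefore
$$\|y_0-t\Sigma r_k\|_W\le R_k,\qquad t\|r_k\|_\Sigma\le2R_k,\qquad\|d_k\|^2\le LR^2\,\Omega(t_k).\tag{4.18}$$
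We also have $\|d_0\|^2\le LR^2\Omega(t_1)$, and $\Omega(t_{k-1})\le\frac94\Omega(t_k)$ for $2\le k\le n$. Thus
$$\|\Delta d_k\|_\Sigma\le\frac5{2\sqrt3}R_k\le\frac32R_k.$$

By (4.11), $y_k=\beta y_{k-1}+\frac1t(y_0-t\Sigma r_k+\Sigma\Delta d_k)$. Hence
$$\|y_k\|_{W_k}\le\frac{k-1}{k+1}\|y_{k-1}\|_{W_k}+\frac{5R_k}{k+1}.$$
For $k\ge2$ we have $W_k\preceq W_{k-1}$ and $R_{k-1}^2\le\frac{k+1}kR_k^2$. The latter implies $(k-1)R_{k-1}\le kR_k$. Induction gives $\|y_k\|_{W_k}\le5R_k$ for $k\le n$.

Since $t_{n+1}=t_n$, (4.12) and (4.18) now yield
$$K_n\le\Omega(t_n)\,\|r_n\|_{\Sigma_n}\|y_n-y_0\|_{W_n}\le12R^2\,\Omega(t_n)^2.$$
At the last step $t_{N+1}<2$, so $\Omega(t_{N+1})\ge3L/4$. Also $\Omega(t_{N+1})\,t_{N+1}\Sigma_{N+1}\succeq I$. With (2.2), this gives
$$K_N\ge\tfrac38\|d_N-m_N\|^2+\tfrac12\|r_N\|^2\ge\tfrac3{14}\|d_N+v_N\|^2.$$
By Lemma 4.6, $\|d_N+v_N\|\le\sqrt{56}\,R\,\Omega(t_n)$, which implies (4.16). ∎

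## 5. Applications

### 5.1. LASSO and TV denoising

For the LASSO objective $\frac12\|Ky-b\|^2+\lambda\|y\|_1$, take $A=K^T$, $\gamma=1$ and $h=\lambda\|\cdot\|_1$ in Proposition 2.1. For TV denoising, $A$ is the discrete gradient and $h$ is the indicator of the dual ball.

In both cases, Theorem 4.2(a) shows that the variable-step version of (1.3) has an $O(1/k^2)$ rate for $f+h$ at the last iterate $y_k$, and that $y_k$ converges. If $A^T$ is injective, Theorem 4.2(b) shows that a constant choice within (1.3) already gives the accelerated linear rate.

Theorem 4.3 also gives exact zeros from noisy gradients. Let $h=\lambda\|\cdot\|_1$ and let $f$ satisfy the Assumption. For $\delta>0$, put
$$I=\{i:|\partial_if(y^*)|\le\lambda-\delta\}.$$
If $(y_N)_i\ne0$ for some $i\in I$, then $|(v_N)_i|=\lambda$, so $\|v_N+\nabla f(y^*)\|\ge\delta$. With the tuned step, Markov's inequality bounds the probability of this event by $O(\delta^{-2}N^{-1/2})$, with a constant depending on $L$, $R$ and $\nu$.

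So one iterate has both the optimal rate and, with probability tending to one, exact zeros on $I$, using one sample per step. Support identification is known for dual averaging [22], whereas proximal stochastic gradient descent generally lacks it [28].

### 5.2. Saddle-point problems with a smooth term

Consider
$$\min_x\max_y\ \Phi(x,y)=\varphi(x)+g(x)+\langle y,Ax\rangle-h(y),\tag{5.1}$$
where $\varphi$ is convex with $L$-Lipschitz gradient and $g,h$ are proper, closed and convex. We assume that a saddle point exists, but no strong convexity. TV deblurring is an example.

Apply Section 4 to the pair $u=(x,y)$, with
$$f(u)=\varphi(x),\qquad Bu=(\partial g(x)+A^Ty,\ \partial h(y)-Ax).$$
Both corollaries concern the iteration
$$\begin{aligned}x_k&=\operatorname{prox}_{\tau_kg}\Big(\bar x_{k-1}-\tau_k\Big[A^T\bar y_{k-1}+\frac{\nabla\varphi(x_{k-1})+(t_k-1)m_{k-1}}{t_k}\Big]\Big),\\ y_k&=\operatorname{prox}_{\sigma_kh}\big(\bar y_{k-1}+\sigma_kA(2x_k-\bar x_{k-1})\big),\\ t_km_k&=(t_k-1)m_{k-1}+\nabla\varphi(x_k).\end{aligned}\tag{5.2}$$

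**Corollary 5.1.** *Take constant $\tau,\sigma>0$, $t_k=1/(1-\beta)$ with $\beta\in[0,1)$, and $\bar u_{k-1}=u_{k-1}$. Then (5.2) converges to a saddle point whenever*
$$\frac1\tau-\sigma\|A\|^2>\frac{(1-\beta)(1+2\beta)}{2(1+\beta)}\,L.\tag{5.3}$$

*Proof.* The matrix
$$M=\begin{pmatrix}I/\tau&-A^T\\-A&I/\sigma\end{pmatrix}$$
is positive definite, and $\|u\|_M^2\ge(1/\tau-\sigma\|A\|^2)\|x\|^2$. In the $M$-inner product, $M^{-1}B$ is maximal monotone, and the gradient of $f$ has Lipschitz constant at most $L/(1/\tau-\sigma\|A\|^2)$. In that inner product, (5.2) is (1.5) with $s=1-\beta$ and buffer $M^{-1}(m_k,0)$. Apply Theorem 4.5. ∎

For $\beta=0$, (5.3) is the Condat–Vũ condition [14, 33]. Its right side tends to zero as $\beta\to1$. Thus every pair with $\tau\sigma\|A\|^2<1$ becomes admissible, however large $L$ is.

**Corollary 5.2.** *Run (5.2) with $\tau_k=\sigma_k=(3L/t_k+\|A\|)^{-1}$, using (3.4)–(3.5) for the pair $u$ with $\|P\|=2\|A\|$. For $1\le k\le n$ and all $u=(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$,*
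$$\Phi(x_k,y)-\Phi(x,y_k)\le\Big(\frac{6L}{(k+1)^2}+\frac{2\|A\|}{k+1}\Big)\|u_0-u\|^2.$$
*After $N\le2n$ steps, for every saddle point $u^*$,*
$$\operatorname{dist}\big(0,\nabla f(u_N)+Bu_N\big)\le\Big(\frac{90L}{(n+1)^2}+\frac{30\|A\|}{n+1}\Big)\|u_0-u^*\|.$$

*Proof.* With
$$P=\begin{pmatrix}\|A\|I&-A^T\\-A&\|A\|I\end{pmatrix}\succeq0,$$
equation (3.3) is exactly (5.2). The subgradient inequalities for $g$ and $h$ show that the left side of (4.15) dominates $\Phi(x_k,y)-\Phi(x,y_k)$. Apply Theorem 4.7. ∎

Neither term of the residual bound can be improved in order. In high dimension, deterministic methods using $N$ matrix–vector products have worst-case residual at least of order $LR/N^2$ on positive semidefinite linear systems, and at least of order $\|A\|R/N$ on general ones [25]. Both are special cases of (5.1).

## 6. Conclusions

For a squared-distance primal term, the parameter choice of [34] is Nesterov momentum applied to a buffer of gradients. We showed that this mechanism does not depend on the quadratic structure. It gives optimal last-iterate rates for composite minimization and an exact, arbitrarily large step-size range for monotone inclusions. With an anchor, it also gives the optimal residual.

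The accelerated schedules require knowledge of $L$, and the linear rate also requires $\mu$. The optimal stochastic and residual bounds require a horizon fixed in advance. We have not optimized the constants in (4.16), and we report no numerical experiments.

## Appendix

Three planar examples show why the form of the method matters. Identify $\mathbb R^2$ with $\mathbb C$ and let $By=iby$ with $b\in\mathbb R$. This operator is maximal monotone.

**Extrapolating the iterates fails for $\frac13<\beta<1$.** For $f=0$, the FISTA-type step is
$$y_k=(I+sB)^{-1}\big(y_{k-1}+\beta(y_{k-1}-y_{k-2})\big).$$
Take $|z|=1$ with $\operatorname{Re}z=(1-\beta)/(2\beta)<1$. Then $(1+\beta)z^{-1}-\beta z^{-2}$ has real part $1$, so it equals $1+isb$ for some real $b$. The sequence $y_k=z^k$ is a nonconvergent orbit, however small $s$ is.

**The extrapolation in (1.3) cannot be dropped.** Setting $\alpha=0$ gives the heavy-ball buffer
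$$y_k=(I+\sigma B)^{-1}(y_{k-1}-\sigma m_{k-1}),\qquad m_k=\beta m_{k-1}+(1-\beta)d_k.$$
Take $f(y)=\frac\lambda2|y|^2$ with $\sigma\lambda=2(1+3\beta)$, and $|z|=1$ with $\operatorname{Re}z=2\beta-1$. Then $z^{-1}-\sigma\lambda(1-\beta)/(z-\beta)$ has real part $1$. For a suitable $b$,
$$y_k=z^k,\qquad m_k=\frac{\lambda(1-\beta)z^{k+1}}{z-\beta}$$
is therefore a nonconvergent orbit. So for every $\beta\in[0,1)$, this variant can fail as soon as $\sigma L\ge8$.

**The anchor is needed for (4.16).** Let $f=0$, $P=0$ and $m_0=0$. Without the anchor, the method is the proximal point method with some steps $\sigma_k$. For $b=(\sum_{k\le N}\sigma_k^2)^{-1/2}$, its last residual is
$$bR\prod_{k\le N}(1+\sigma_k^2b^2)^{-1/2}\ge e^{-1/2}\,bR.$$
If $\sigma_k\le N/L$, as in our schedules, this is at least $e^{-1/2}LR\,N^{-3/2}$.
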